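# A short proof of the finiteness and correctness of the modified αBB method for box-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder, Gerlach and Sumi modified the αBB method so that it represents all global minimizers of a twice continuously differentiable function on a box. Their main theorem states that, in exact arithmetic, the method stops with a finite set of ε-minimal points which comes within distance δ of every global minimizer. We give a short, self-contained proof of this theorem for the unchanged algorithm. It uses the elementary error bound of the underestimator and one chain of inequalities preserved by the algorithm. The proof also yields an attained bound on the number of iterations, whose order improves on the original bound in every dimension $n\ge 2$.

**Key Words:** Global optimization, optimal solution set, αBB method, branch and bound, finite termination

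**Mathematics subject classifications:** 90C26, 90C30

## 1 Introduction

A non-convex design problem may have many globally optimal solutions, and the choice among them often depends on criteria outside the model. One then needs an approximation of the whole solution set. The classical αBB method [1, 2, 8] approximates only one solution. It subdivides the feasible box and obtains a lower bound on each subbox by minimizing a convex underestimator.

Motivated by inverse kinematics, Eichfelder, Gerlach and Sumi [5] added an inner loop which collects almost optimal points and removes small boxes around them. They proved that the resulting method is finite and represents the solution set with a prescribed quality [5, Theorem 3.6]. The usual branch and bound argument does not apply directly, because the inner loop also removes boxes that contain global minimizers. The least remaining lower bound can then exceed the optimal value, and the value of the current candidate point can increase.

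The subject of this paper is a simpler proof of that theorem under the same assumptions: a twice continuously differentiable objective, box constraints, and exact computations. Both parts of the argument become shorter.

- For finiteness, [5] derives a contraction rate for the widths of subboxes, converts it into two logarithmic depth thresholds, and follows a box of that depth through all later iterations. We look only at the moment when a box is chosen for bisection. Each of the two possible reasons for the choice shows at once that the box is wide.
- For correctness, [5] proves two lemmas based on the first entry into the inner loop. It then obtains the covering property from a separate argument by contradiction about a last deletion. We obtain both the accuracy and the covering property from one event: the first time the inner loop removes a box containing a given minimizer.

Several ingredients are due to others. The error bound in Lemma 2.2 is from Maranas and Floudas [8]. The inequalities which we join and prove together in Lemma 3.1 occur separately in [5], in formula (9) and in the proofs of Lemmas 3.4 and 3.5. The use of the two halves of ε is also from [5]. That bounding never discards a minimizer (cf. [5, Remark 3.2]) and that bisection of longest edges makes boxes small are standard ideas, see [3, 7]. Everything we use is proved below.

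Other methods for approximating all global minimizers include Hansen's interval method [6], the piecewise convexification method of Zhu, Tang and Yang [10], and the improvement function approach of Schwarze, Stein, Kirst and Rodestock [9]. These works analyze different algorithms. For the algorithm considered here we know of no proof other than that of [5].

Section 2 contains the notation and the error bound. In Section 3 we state the algorithm, prove the theorem, and note two consequences of the proof. Section 4 comments on other bounding rules.

## 2 Preliminaries

A box is a set $X=\prod_{i=1}^n[a_i,b_i]\subset\mathbb R^n$ with $a_i\le b_i$. Its midpoint is $\operatorname{mid}(X)$, and its width is its diameter $\omega(X):=\|b-a\|_2$. To *bisect* $X$ means to cut it into two closed *halves* at the midpoint of a longest edge. Ties are resolved in favor of the smallest index.

Throughout, $X^0$ is a box, $f\in C^2(\mathbb R^n,\mathbb R)$, $\varepsilon>0$, $\delta>0$, and

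$$\mu:=\min_{x\in X^0}f(x).$$

A *global minimizer* is a point $z\in X^0$ with $f(z)=\mu$. At least one exists by compactness.

**Definition 2.1** ([5, Definition 2.1]). A point $y\in X^0$ is *ε-minimal* if $f(y)\le\mu+\varepsilon$. An *$(\varepsilon,\delta)$-minimal set* of $f$ w.r.t. $X^0$ is a finite set of ε-minimal points which contains, for each global minimizer $z$, a point $y$ with $\|y-z\|_2\le\delta$.

For $\alpha\ge0$ and a box $X$ as above, the αBB underestimator is

$$\Phi_{\alpha,X}(x):=f(x)-\alpha\sum_{i=1}^n(x_i-a_i)(b_i-x_i).$$

**Lemma 2.2** (cf. [8]). *Let $x$ minimize $\Phi_{\alpha,X}$ on $X$, and let $u:=\Phi_{\alpha,X}(x)$. Then*

$$u\le\min_{y\in X}f(y)\qquad\text{and}\qquad f(x)-u\le\tfrac14\alpha\,\omega(X)^2 .$$

*Proof.* For $t\in[a_i,b_i]$ we have $0\le(t-a_i)(b_i-t)\le\frac14(b_i-a_i)^2$. Summation gives $0\le f-\Phi_{\alpha,X}\le\frac14\alpha\,\omega(X)^2$ on $X$, which implies both claims. □

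## 3 The modified αBB method

The method keeps an ordered list $\mathcal L$ of triples $(X,x,u)$. We call these triples and their boxes *listed*. The following is Algorithm 1 of [5] with its original line numbers. Lines that only close a block are replaced by indentation. As in the theorem of [5], all computations are exact.

**Algorithm 1.** Input: $X^0,f,\varepsilon,\delta$. Output: $A$.

```
 1  choose α ≥ 0 for which Φ_{α,X⁰} is convex on X⁰
 2  A ← ∅;  (X*,x*,u*) ← (X⁰, mid(X⁰), −∞);  L ← {(X*,x*,u*)};
    x_act ← x*;  v_act ← +∞;  v_glob ← +∞;  k ← 0
 3  while L ≠ ∅:
 4      k ← k + 1
 5      remove (X*,x*,u*) from L
 6      for each half X' of X*, the lower half first:
 7          x' ← a minimizer of Φ_{α,X'} on X';  u' ← Φ_{α,X'}(x')
 8          if u' ≤ v_glob:
 9              append (X',x',u') to L
10              if f(x') ≤ v_act:
11                  x_act ← x';  v_act ← f(x');  v_glob ← min{v_act, v_glob}
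12                  remove every (X,x,u) with u > v_glob from L
16      if L ≠ ∅:
17          (X*,x*,u*) ← first listed (X,x,u) with least u
18          while L ≠ ∅ and v_act − u* ≤ ε/2:
19              if some listed box X has x_act ∈ X and ω(X) ≤ δ:
20                  A ← A ∪ {x_act}
21                  remove every triple with such a box from L
23              if some listed box contains x_act:
24                  (X*,x*,u*) ← first listed (X,x,u) with x_act ∈ X
25                  go to line 3
27              if L ≠ ∅:
28                  (X*,x*,u*) ← first listed (X,x,u) with least u
29                  x'' ← the point x of the first listed (X,x,u) with least f(x)
30                  x_act ← x'';  v_act ← f(x'')
```

An *iteration* is one round of the outer loop. A *test* is an evaluation of the condition in line 18 with $\mathcal L\ne\emptyset$. It *succeeds* if $v_{\rm act}-u^\star\le\varepsilon/2$ and *fails* otherwise.

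We use two facts that can be read off the listing.

- The value $v_{\rm glob}$ never increases. It is either $+\infty$ or a value of $f$ on $X^0$, so $v_{\rm glob}\ge\mu$.
- At every test, $(X^\star,x^\star,u^\star)$ is a listed triple with least $u$, by line 17 or 28, and it was computed in line 7. Moreover, $x_{\rm act}\in X^0$ and $v_{\rm act}=f(x_{\rm act})$, since line 11 is already executed for the first half of $X^0$.

### 3.1 Finiteness and correctness

**Lemma 3.1.** *At every test,*

$$\max_{(X,x,u)\in\mathcal L}u\;\le\;v_{\rm glob}\;\le\;v_{\rm act}\;\le\;\min_{(X,x,u)\in\mathcal L}f(x).\tag{1}$$

*Proof.* With $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, the chain holds after the first execution of line 5. Removing triples preserves it. So does line 30, which sets $v_{\rm act}$ equal to the last term.

It remains to consider lines 9–12, which add a triple with $u'\le v_{\rm glob}$. If $f(x')>v_{\rm act}$, nothing else changes and (1) persists. Otherwise $f(x')$ is the new last term. Then line 11 ensures the second and third inequalities, and line 12 ensures the first. □

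**Theorem 3.2** ([5, Theorem 3.6]). *Let $X^0$ be a box, $f\in C^2(\mathbb R^n,\mathbb R)$, and $\varepsilon,\delta>0$. Then:*

*(i) Algorithm 1 stops after finitely many steps.*

*(ii) Its output $A$ is an $(\varepsilon,\delta)$-minimal set of $f$ w.r.t. $X^0$.*

*Proof.* (i) Fix $r$ with

$$0<r\le\delta\qquad\text{and}\qquad\alpha r^2\le2\varepsilon.\tag{2}$$

Every iteration after the first is reached through line 25 or through a failed test. In the first case, $X^\star$ contains $x_{\rm act}$ and has survived lines 19–21, so $\omega(X^\star)>\delta$. In the second case, (1) and Lemma 2.2 give

$$\tfrac12\varepsilon<v_{\rm act}-u^\star\le f(x^\star)-u^\star\le\tfrac14\alpha\,\omega(X^\star)^2 .$$

In both cases $\omega(X^\star)>r$, so the edge to be halved is longer than $r/\sqrt n$. Each of the $n$ edge lengths of $X^0$ drops to at most $r/\sqrt n$ after a fixed number of halvings. Hence the binary tree of created boxes has bounded depth. Every iteration bisects a different node of this tree, because the node is taken from the list and never returns. So there are finitely many iterations.

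Each run of the inner loop is finite as well. Every round after its first starts with $x_{\rm act}$ in a listed box, by lines 29–30. It therefore shortens $\mathcal L$ in line 21 or leaves the loop in line 25.

(ii) Let $z$ be any global minimizer. By Lemma 2.2, each triple computed in line 7 whose box contains $z$ has lower bound $u\le\mu\le v_{\rm glob}$. Such a triple is never rejected in line 8 or removed in line 12. Thus, when a box containing $z$ is bisected, a half containing $z$ is listed in its place. Since $z\in X^0$ and the list ends up empty, line 21 must at some time remove a box containing $z$.

Consider the first such moment, and let $y$ be the current $x_{\rm act}$. By lines 19–21,

$$y\in A\qquad\text{and}\qquad\|y-z\|_2\le\delta.$$

At every test before this moment, $z$ lies in a listed box, so $u^\star\le\mu$. The last of these tests succeeds, and at that test (1) gives

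$$v_{\rm glob}\le v_{\rm act}=f(y)\le u^\star+\tfrac12\varepsilon\le\mu+\tfrac12\varepsilon.\tag{3}$$

Since $v_{\rm glob}$ never increases, (1) and (3) give $u^\star\le v_{\rm glob}\le\mu+\frac12\varepsilon$ at every later test.

Hence $u^\star\le\mu+\frac12\varepsilon$ at all tests. A point enters $A$ only as $x_{\rm act}$ directly after a successful test, and then

$$f(x_{\rm act})\le u^\star+\tfrac12\varepsilon\le\mu+\varepsilon .$$

So all points of $A$ are ε-minimal. Finally, $A$ is finite by (i). □

### 3.2 Notes on the number of iterations and the accuracy

The proof gives two further pieces of information.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $r$ satisfy (2) and let $d_1,\dots,d_n$ be the edge lengths of $X^0$. Let $m_i$ be the least nonnegative integer with $2^{-m_i}d_i\le r/\sqrt n$, and put $m:=m_1+\dots+m_n$.*

*(i) The number of iterations is at most*

$$\max\{1,\,2^m-1\}\;\le\;\prod_{i=1}^n\max\Bigl\{1,\frac{2\sqrt n\,d_i}{r}\Bigr\}.\tag{4}$$

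*(ii) Every global minimizer is within distance $\delta$ of an $\frac\varepsilon2$-minimal point of $A$.*

*Proof.* (i) If $m=0$, all boxes have width at most $r$, so there is no second iteration. If $m\ge1$, every bisection, including the first, halves an edge longer than $r/\sqrt n$. Along any path from the root, the $i$-th edge is then halved at most $m_i$ times. The tree therefore has depth at most $m$, and so at most $2^m-1$ inner nodes. The inequality in (4) follows from the minimality of the $m_i$.

(ii) This is (3). □

The bound $2^m-1$ is attained in every dimension.

**Example 3.4.** Let $f=0$, $\alpha=0$, $X^0=[0,1]^n$, and $r=\delta=2^{-p}\sqrt n$ with an integer $p\ge1$. Then $m=np$. Lines 8 and 12 discard nothing, so every created box of width greater than $\delta$ is bisected. The coordinates are halved in cyclic order, so all boxes of depth less than $np$ have width greater than $\delta$. Thus there are exactly $2^{np}-1$ iterations.

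**Remark 3.5.** Let $\alpha>0$ and $r=\min\{\delta,\sqrt{2\varepsilon/\alpha}\}<\omega(X^0)$. The proof in [5] gives the bound $2^j-1$ with

$$j=\left\lceil\frac{2\log\bigl(r/\omega(X^0)\bigr)}{\log\bigl(1-\frac3{4n}\bigr)}\right\rceil .$$

For fixed $X^0$ and $r\to0$, this has order $r^{-c_n}$, where $c_n=-\log4/\log(1-\frac3{4n})$. The bound (4) is $O(r^{-n})$. For $n\ge2$, Bernoulli's inequality gives $(1-\frac3{4n})^n>\frac14$, which means $c_n>n$.

## 4 Outlook

Smoothness and convexity serve only to make line 7 practical. The proof needs just three properties of the point $x'$ and the number $u'$ computed there. For some fixed $r\in(0,\delta]$, they are

$$x'\in X',\qquad u'\le\min_{y\in X'}f(y),\qquad f(x')-u'\le\tfrac12\varepsilon\ \text{ whenever }\omega(X')\le r.$$

Conditions of this type are customary in branch and bound, see for instance [4, Section 2.2]. The conclusions of Theorem 3.2 and Corollary 3.3 therefore hold, with this $r$, for any continuous $f$ when lines 1 and 7 are replaced by a bounding rule with these properties.

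This covers nonnegative parameters α chosen separately for each box and coordinate, as in [5, Section 3.2], provided they have a common upper bound. It does not cover the relaxed comparison $u'\le v_{\rm glob}+\varepsilon_{\rm save}$ used in the numerical experiments of [5], which can violate the first inequality in (1).
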